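# RADIUS BOUNDS FOR DENSITIES AND THEIR DERIVATIVES FROM MIXTURES OF TWO CAUCHY DENSITIES

Claude

*Autonomous unpublished manuscript*

Meyer's lower bounds on the radius of confidence sets for a density and its derivatives are obtained by mixing a Cauchy density with a narrower copy of itself. No perturbation function is constructed, and the only probabilistic tool is the Cauchy–Schwarz inequality. The bounds hold for every integer smoothness $k\ge 1$, every sample size and every confidence level in $(0,1)$. Numerical factors depending on $k$ are not optimized.

A separate section shows that the pointwise rate is attained and that the sup norm rate is not. The rate for integrated square error is attained once Meyer's condition on the characteristic function is imposed uniformly.

*AMS subject classifications.* Primary 62G07; secondary 62G15.

*Key words and phrases.* Density estimation, confidence radius, scale mixture, minimax lower bound.

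## 1. Introduction.

Farrell (1972) showed that, over certain smoothness classes, no estimate of a density at a point converges faster than a kernel estimate. Meyer (1977b) gave bounds of this kind for a fixed sample size and extended them to derivatives, the sup norm and integrated square error. His proof applies a general theorem from Meyer (1977a) to a recursively defined spline with five constrained parameters. The proof now standard replaces the spline by a smooth bump and uses Le Cam's two-point lemma. Tsybakov (2009, Chapter 2) describes that method, and Ma, Verchand and Samworth (2024, Proposition 15) and Bertin and Klutchnikoff (2026) give recent versions for densities. This paper shows that the bump can be dispensed with as well. A unimodal density dominates a multiple of each of its contractions about the mode, and this fact replaces both the construction and the divergence calculation.

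Let $X_1,\dots,X_n$ be i.i.d. with density $f$ in a class $\mathscr F$. Let $\hat t$ be an arbitrary estimate of $t(f)$, where $t$ is a linear map into a normed space, and put $d(f,g)=\|t(f)-t(g)\|$. For $0<b<1$, call a radius $r$ *valid* if

$$P_f\{\|\hat t-t(f)\|\le r\}\ge 1-b\qquad\text{for all } f\in\mathscr F. \tag{1.1}$$

The events in (1.1) are assumed measurable. Write $\lambda_n=\lambda_n(b)$ for the infimum of the valid radii, with $\lambda_n=\infty$ if there are none.

Meyer's main result consists of the following bounds, in which $k\ge1$ is an integer and $\alpha>0$. First, for $0\le i\le k-1$,

$$\lambda_n\ge c\,n^{-(k-i)/(2k+1)}. \tag{1.2}$$

This holds for estimating $f^{(i)}(y)$ over the smoothness class $C_{k\alpha}(\varepsilon,y)$ of Section 3, and for estimating $f^{(i)}$ in the sup norm over $C_{k\alpha}(\infty,0)$. Second,

$$\lambda_n\ge c\,n^{-1/2+1/(4k)} \tag{1.3}$$

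for estimating $f$ in the $L^2$ norm over the algebraic class of Section 5.

Sections 2 through 5 prove (1.2) and (1.3) for all $n\ge1$, with computable constants $c>0$ that depend on neither $n$ nor $\hat t$. Meyer's argument requires $(1-b)^2>b$, whereas any $b$ in $(0,1)$ is allowed here. Section 6, which the proof does not use, examines which rates can be attained. Throughout, $L=\log(1/b)$.

## 2. The mixtures $f_p$.

Let $u$ and $f$ be densities, with $u$ vanishing wherever $f$ does. Put $D(u,f)=\int (u-f)^2/f=\int u^2/f-1$, the integrals being over $\{f>0\}$. For any event $A$ determined by the sample, the Cauchy–Schwarz inequality gives

$$P_u(A)^2\le P_f(A)\Big(\int u^2/f\Big)^n\le P_f(A)\,e^{nD(u,f)}. \tag{2.1}$$

Each of Meyer's bounds will be an instance of the next statement.

*Let $f$ and $g$ be densities with $g\le Mf$, and let $0<q\le1$. Suppose that $f_p=(1-p)f+pg$ lies in $\mathscr F$ for $0\le p\le q$, and that $nMq^2\le L$. Then*

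$$\lambda_n\ge\tfrac14(1-b)^2\,q\,d(f,g). \tag{2.2}$$

To prove this, note that $D(f_p,f)=p^2D(g,f)\le p^2M$. Hence (2.1) gives

$$P_f(A)\ge b\,P_{f_p}(A)^2\qquad\text{for }0\le p\le q. \tag{2.3}$$

Let $m$ be the least integer exceeding $(1-b)^{-2}$, and suppose that some $r<q\,d(f,g)/(2m)$ is valid. For $j=0,\dots,m$, let $A_j$ be the event that $\hat t$ lies within $r$ of $t(f_{jq/m})$. These events are disjoint, since $d(f_p,f_{p'})=|p-p'|\,d(f,g)$. By (1.1), $P_f(A_0)\ge1-b$. By (1.1) and (2.3), $P_f(A_j)\ge b(1-b)^2$ for $j\ge1$. Adding,

$$1\ge 1-b+mb(1-b)^2>1,$$

which is impossible. Thus $\lambda_n\ge q\,d(f,g)/(2m)$, and (2.2) follows because $m\le2(1-b)^{-2}$.

## 3. Cauchy mixtures in the class $C_{k\alpha}(\varepsilon,y)$.

For $0<\varepsilon\le\infty$, a density $f$ belongs to $C_{k\alpha}(\varepsilon,y)$ if, on the interval $(y-\varepsilon,y+\varepsilon)$,

(a) $f,f',\dots,f^{(k-1)}$ exist and are at most $\alpha$ in absolute value;

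(b) $f^{(k-1)}$ is Lipschitz with constant $\alpha$.

A smooth density with $|f^{(j)}|\le\alpha$ everywhere for $0\le j\le k$ belongs to the class for every $\varepsilon$ and $y$.

Define

$$\phi(x)=\frac{k}{\pi(k^2+x^2)},\qquad \phi_s(x)=\frac1s\,\phi\Big(\frac xs\Big),\qquad \mu_j=\sup_x|\phi^{(j)}(x)|>0 .$$

The characteristic function of $\phi$ is $e^{-k|\omega|}$, so Fourier inversion gives $\mu_j\le j!/(\pi k^{j+1})<\frac12$ for $0\le j\le k$. Since $\phi$ decreases in $|x|$, we have $\phi(x/\delta)\le\phi(x/s)$ when $\delta\le s$. That is,

$$\phi_\delta\le (s/\delta)\,\phi_s\qquad\text{for }0<\delta\le s. \tag{3.1}$$

Now take

$$s=\max\{\alpha^{-1},\alpha^{-1/(k+1)}\},\qquad 0<\delta\le\tfrac12\min\{1,s\},\qquad q=\alpha\delta^{k+1}. \tag{3.2}$$

Then $q\le1$, as follows from $\delta\le1$ when $\alpha\le1$ and from $\delta\le s$ when $\alpha>1$. Let $f=\phi_s$ and $g=\phi_\delta$. For $0\le p\le q$ and $0\le j\le k$,

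$$|f_p^{(j)}|\le\tfrac12s^{-j-1}+\tfrac12\,q\,\delta^{-j-1}\le\tfrac12\alpha+\tfrac12\alpha. \tag{3.3}$$

So $f_p$ belongs to every $C_{k\alpha}(\varepsilon,y)$. This remains true if either component is translated.

## 4. Inequality (2.2) applied at a point and in the sup norm.

Choose

$$\delta=\delta_n=\tfrac12\min\Big\{1,\ s,\ \Big(\frac{L}{n\alpha^2s}\Big)^{1/(2k+1)}\Big\}. \tag{4.1}$$

By (3.1) we may take $M=s/\delta$, and then $nMq^2=ns\alpha^2\delta^{2k+1}\le L$. Since $\delta\le s/2$, the triangle inequality gives

$$\sup_x|g^{(i)}(x)-f^{(i)}(x)|\ge\mu_i(\delta^{-i-1}-s^{-i-1})\ge\tfrac12\mu_i\,\delta^{-i-1}.$$

The supremum is attained, because the difference is continuous and vanishes at infinity. Translate $f$ and $g$ together so that it is attained at $y$. This preserves $g\le Mf$. Then (2.2), *for the error at $y$ and for the sup norm alike*, yields

$$\lambda_n\ge\tfrac18(1-b)^2\mu_i\,\alpha\,\delta_n^{\,k-i}. \tag{4.2}$$

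Since $\delta_n\ge\delta_1n^{-1/(2k+1)}$, this proves (1.2).

As $b$ may be close to 1, the bound also holds in Farrell's form. If radii $r_n$ have coverage probability bounded away from zero, uniformly over the class, then $\liminf r_n\,n^{(k-i)/(2k+1)}>0$.

## 5. Integrated square error over algebraic classes.

Meyer's algebraic class of degree $k$, denoted here by $B_{k\alpha}$, consists of the densities whose characteristic functions $\chi$ satisfy

$$\lim_{|\omega|\to\infty}|\omega|^k|\chi(\omega)|\le\alpha. \tag{5.1}$$

It contains every mixture of two Cauchy densities, the limit then being zero. For any $h>0$, apply (2.2) with the $L^2$ norm and

$$f=\phi_{2h},\qquad g=\phi_h,\qquad M=2,\qquad q=n^{-1/2}\min\{1,(L/2)^{1/2}\}.$$

A change of variable gives $d(f,g)=h^{-1/2}\|\phi_1-\phi_2\|_2$, so

$$\lambda_n\ge\tfrac14(1-b)^2\min\{1,(L/2)^{1/2}\}\,\|\phi_1-\phi_2\|_2\,(nh)^{-1/2}. \tag{5.2}$$

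The choice $h=n^{-1/(2k)}$ gives (1.3), and the proof of Meyer's bounds is complete.

Nothing restricts $h$ in (5.2), so in fact $\lambda_n=\infty$ over $B_{k\alpha}$. The kernel rate of Watson and Leadbetter (1963), with which Meyer compares (1.3), concerns a fixed density and cannot hold uniformly under (5.1). The next section gives a class for which (1.3) is the exact rate.

## 6. Attainable and unattainable rates.

The arguments of this section are of a standard kind. They are included to show where the bounds are sharp.

*At a point, the rate (1.2) is attained.* Let $W$ vanish outside $[-1,1]$ and be a polynomial of degree less than $k$ on that interval, with $\int v^iW(v)\,dv=i!$ and $\int v^jW(v)\,dv=0$ for the other $j<k$. Such a $W$ exists because the Gram matrix of $1,v,\dots,v^{k-1}$ is invertible. Put

$$\eta=\tfrac12\min\{1,\varepsilon\}\,n^{-1/(2k+1)},\qquad \hat t=\frac1{n\eta^{i+1}}\sum_{l=1}^nW\Big(\frac{X_l-y}{\eta}\Big).$$

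For $f$ in $C_{k\alpha}(\varepsilon,y)$, Taylor's formula bounds the bias by $\alpha\eta^{k-i}\int|W|$, and the variance is at most $\alpha n^{-1}\eta^{-2i-1}\int W^2$. Chebyshev's inequality gives $\lambda_n=O(n^{-(k-i)/(2k+1)})$.

*In the sup norm, the rate (1.2) is not attained.* With $s,\delta,q$ as in (3.2), put

$$u_z=(1-q)\phi_s+q\,\phi_\delta(\cdot-z),\qquad 0\le z\le s.$$

These densities lie in $C_{k\alpha}(\infty,0)$ by (3.3). From $x^2\le2(x-z)^2+2s^2$ we get $\phi_s(x-z)\le3\phi_s(x)$. Together with (3.1), this gives $D(u_z,\phi_s)\le3s\alpha^2\delta^{2k+1}$.

Since $\phi^{(i)}$ vanishes at infinity, there is an $R>0$ such that $\sup_x|\phi^{(i)}(x)-\phi^{(i)}(x-v)|\ge\mu_i/2$ whenever $|v|\ge R$. Let $z$ run over the multiples of $R\delta$ in $[0,s]$. This gives at least $s/(R\delta)$ densities whose $i$th derivatives are at least $\mu_i\alpha\delta^{k-i}/2$ apart. If some $r<\mu_i\alpha\delta^{k-i}/4$ is valid, their events in (1.1) are disjoint, and summing (2.1) gives

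$$(1-b)^2\,\frac{s}{R\delta}\le\exp(3ns\alpha^2\delta^{2k+1}).$$

Choose $\delta$ to make the right side $n^{1/(2k+2)}$. For large $n$ this choice satisfies (3.2). The left side is then of order $(n/\log n)^{1/(2k+1)}$, so the inequality fails. Hence, for large $n$,

$$\lambda_n\ge c\,(n^{-1}\log n)^{(k-i)/(2k+1)}. \tag{6.1}$$

This logarithmic factor goes back to Khas'minskii (1978). Upper bounds in the sup norm, which Meyer quotes from earlier work, are not reproved here.

*The rate (1.3) is exact over the class $B^*_{k\alpha}$ of densities with $|\omega|^k|\chi(\omega)|\le\alpha$ for all $\omega$.* By a change of scale we may assume $\alpha=1$.

For the upper bound, use the kernel $\sin(Tx)/(\pi x)$ with $T=n^{1/(2k)}$. The Fourier transform of the estimate is the empirical characteristic function restricted to $[-T,T]$. By Plancherel's identity,

$$2\pi E_f\|\hat t-f\|_2^2\le 2T/n+2\int_T^\infty\omega^{-2k}\,d\omega\le4n^{-1+1/(2k)}.$$

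Markov's inequality gives $\lambda_n=O(n^{-1/2+1/(4k)})$.

For the lower bound, let $f(x)=(1-\cos x)/(\pi x^2)$, whose characteristic function is $\psi(\omega)=(1-|\omega|)_+$. Put

$$m=\Big\lceil\max\Big\{n^{1/(2k)},\ 30\log\frac1{1-b}\Big\}\Big\rceil,\qquad a=(3m)^{-k},$$

and for $\theta\in\{-1,1\}^m$ define

$$u_\theta(x)=f(x)\Big(1+a\sum_{j=1}^m\theta_j\cos 2jx\Big).$$

This is nonnegative because $am\le1$. Its Fourier transform is

$$\psi(\omega)+\frac a2\sum_{j=1}^m\theta_j\{\psi(\omega-2j)+\psi(\omega+2j)\},$$

a sum of nonoverlapping triangles supported in $[-3m,3m]$ and equal to 1 at the origin. So $u_\theta$ is a density in $B^*_{k1}$. The integral $\int f(x)\cos2jx\,\cos2lx\,dx$ equals $\frac12$ if $j=l$ and 0 otherwise, whence

$$nD(u_\theta,f)=nma^2/2\le m/18.$$

If $\theta$ and $\theta'$ differ in $H$ places, Plancherel's identity gives $\|u_\theta-u_{\theta'}\|_2^2=2a^2H/(3\pi)$.

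Suppose that some $r\le a\sqrt m/9$ is valid, and let $A_\theta=\{\|\hat t-u_\theta\|_2\le r\}$. If $A_\theta$ and $A_{\theta'}$ intersect, then $H\le2\pi m/27<m/4$. By the inequality of Hoeffding (1963), a binomial $(m,\frac12)$ variable is at most $m/4$ with probability at most $e^{-m/8}$. Each sample therefore lies in at most $2^me^{-m/8}$ of the events $A_\theta$. Summing (2.1) over $\theta$ gives

$$(1-b)^2\le e^{m/18-m/8}=e^{-5m/72},$$

contrary to the choice of $m$. Thus $\lambda_n\ge3^{-k-2}m^{1/2-k}\ge c\,n^{-1/2+1/(4k)}$ for all $n\ge1$.

## 7. Other proofs and their constants.

The usual two-point proof needs a smooth perturbation of integral zero whose $i$th derivative does not vanish at the point, and a base density bounded below on its support. It then checks that their sum is nonnegative and estimates a divergence integral. Finally it passes through Pinsker's inequality, or a relative, to Le Cam's lemma. Here a mixture is a density automatically, the divergence is controlled by the monotonicity (3.1), and the separation comes from the triangle inequality. The testing step is the addition of disjoint probabilities in Section 2. It also covers $b\ge\frac12$, where two points give no bound, since a coin toss selects the correct one half of the time.

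Apart from a factor depending only on $k$, (4.2) retains the dependence of Meyer's finite-sample bound on $n$, $\alpha$ and $b$. His bound is a multiple, depending on $k$ and $i$, of $h\tau^{k-i}$. Here $h$ and $\tau$ (his $\delta$) are the parameters of his spline, and $\beta$ will denote the height of his base density. His constraints (3.1)–(3.5) and (4.4) imply

$$b<\tfrac12,\qquad h\le\alpha,\qquad h\tau^k\le\beta\le1/s,\qquad nh^2\tau^{2k+1}\le\beta L.$$

Insert these in

$$h\tau^{k-i}=h^{i/k}(h\tau^k)^{(k-i)/k}=h^{(2i+1)/(2k+1)}(h^2\tau^{2k+1})^{(k-i)/(2k+1)},$$

and use $(\alpha s)^{-1/k}=\min\{1,s\}$. The result is $h\tau^{k-i}\le\alpha(2\delta_n)^{k-i}$. The numerical factor in (4.2) may be smaller than the one his splines give.

The separate ingredients have precedents. Inequality (2.1) is the second-moment device of Farrell and Meyer. Summing it over disjoint events is a form of the chi-square bound for several hypotheses; see Tsybakov (2009) and Guntuboyina (2011). Segments joining two densities are used by Donoho and Liu (1991) and Low (1997), and rates are read off from dilations by Donoho and Low (1992). Birgé (2014) obtains $L^2$ lower bounds by mixing in a narrow spike, and uses dilation as in Section 5 to show that $L^2$ risks can be arbitrarily large. Families indexed by signs, as in Section 6, are also classical (Tsybakov, 2009). What this paper adds is the choice of the second density as a contraction of the first, so that (3.1) and (2.2) suffice for all of Meyer's cases.
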